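# HOW MUCH OF THE QUASI-MONTE CARLO RATE SURVIVES CURVATURE: OPTIMAL POINT SETS FOR FRÉCHET MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadrature rule on a closed Riemannian manifold turns the Fréchet mean of a density into the minimizer of a finite sum. We ask how accurately one rule, with $N$ nodes and positive weights, can locate the means of all sufficiently smooth densities whose means are uniformly well posed. On flat tori the error is at most $1/N$ times logarithms. Generic curvature destroys this rate, and we obtain three answers that are sharp up to a factor $(\log N)^{1/2}$. On every closed orientable surface, the sphere included, the optimal error is $N^{-4/5}$ for an open dense set of metrics. In every dimension $d\ge2$, quasi-Monte Carlo (QMC) designs attain $N^{-1/2-1/(2d)}$ for every metric; no design does better for an open dense set of metrics, and no positive rule does better on real projective space. Near a flat torus in general position the rate $N^{-\alpha_d}$ is attainable, where $1/\alpha_d=2-2\cdot4^{-d}\binom{2d}{d}$, and it is optimal on an open set of metrics accumulating at the flat one. In the first and third cases the optimal exponent is reached by strongly anisotropic rules and by no design.

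## 1 INTRODUCTION

To average on a curved space is to minimize. The Fréchet mean of a density $h$ on a closed Riemannian manifold $\mathcal M$ is the minimizer of

$$f^h(x)=\tfrac12\int_{\mathcal M}\operatorname{dist}(x,y)^2\,h(y)\,d\sigma(y),\tag{1}$$

and a computation replaces the volume $\sigma$ by $N$ weighted nodes. Independent nodes give errors of order $N^{-1/2}$, and one hopes that QMC nodes give nearly $1/N$. The obstacle is the cut locus, across which the gradient of the integrand jumps.

Anonymous (2027) asked whether the gain of QMC persists under curvature, and approached the question through the *field*, the error of the sampled gradient. On round spheres, where the cut locus is a point, that paper finds a floor of order $1/N$ and shows that spherical designs come within $N^\epsilon$ of it for each smooth density. It leaves hypersurface cut loci on curved manifolds open, and its scaling law bounds the error by a given discrepancy. We ask about the point sets themselves: *with $N$ nodes placed as well as possible, how accurately can the mean be found?*

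Section 2 shows that the worst error of the mean is comparable to the worst field, so lower bounds for fields are lower bounds for optimization. Section 3 gives the exponents, which Table 1 collects. Section 4 explains them by the directions of the cut loci that pass through a data point. A rule must resolve high frequencies in every direction through which those cut loci turn. If they leave a direction free, a rule can gain by crowding its nodes on curves in that direction. On a generic orientable surface a direction is free at every point.

**Table 1: The exponent $\alpha$ of the optimal mean error $N^{-\alpha}$**, up to a factor $(\log N)^{1/2}$.

| manifold | metrics | rules allowed | $\alpha$ |
|---|---|---|---|
| any closed orientable surface | open dense set | all positive rules | $4/5$ |
| any closed $d$-manifold | open dense set | QMC designs | $\frac12+\frac1{2d}$ |
| $\mathbb{RP}^d$, including $SO(3)$ | all near the round one | all positive rules | $\frac12+\frac1{2d}$ |
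| $\mathbb T^d$ | an open set accumulating at any flat metric in general position | all positive rules | $\alpha_d=\frac45,\frac8{11},\frac{64}{93},\dots$ |

**Relation to prior work.** The exponent $\frac12+\frac1{2d}$ is Beck's, from the discrepancy of balls and rotated convex bodies, and stratified sampling is the classical way to reach it (Beck & Chen, 1987; Brandolini et al., 2019). The exponent $4/5$ occurs in planar discrepancy for convex bodies with corners and for restricted rotations (Brandolini & Travaglini, 2021; Bilyk & Mastrianni, 2022; Beretti, 2024). Bramati et al. (2026) study a nonsmooth body in higher dimensions. Our Lemma B.2 is a multiscale form of the argument in this literature that applies the Cassels–Montgomery lemma (Montgomery, 1994) to rotated boxes. These works average over translations, which a general manifold lacks. We use Fourier integral operators instead, and our twist condition is the rotational curvature of Phong & Stein (1986).

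Our upper bounds use smoothing by preintegration (Griewank et al., 2018) and, at conjugate points, the idea of generalized characteristics (Dafermos, 1977). For independent samples, Hotz et al. (2024) analyse the effect of the cut locus on Fréchet means. New here are the equivalence of mean and field errors, the geometric criteria of Section 4, and the resulting optimal rates.

## 2 THE MEAN ERROR IS THE FIELD ERROR

**Setting.** $\mathcal M$ is closed, connected and smooth, of dimension $d\ge2$, and $\sigma$ is its normalized volume. Sets of metrics carry the $C^\infty$ topology. Put $F=\frac12\operatorname{dist}^2$ and $G_x(y)=\operatorname{grad}_xF(x,y)=-\operatorname{Log}_xy$, which is defined when the minimizing geodesic is unique.

A *rule* is a probability measure $Q=\sum_iw_i\delta_{y_i}$ with positive weights, and $\rho=Q-\sigma$ is its *charge*. A point $x$ is *regular* if $G_x$ is defined at every node; almost every $x$ is regular. The sampled objective and the field are

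$$f_Q^h(x)=\sum_iw_ih(y_i)F(x,y_i),\qquad e^h(x)=\operatorname{grad}(f_Q^h-f^h)(x)=\rho(hG_x).$$

A sequence of rules with at most $N$ nodes is a *QMC design of order $\tau>d/2$* if $\|\rho\|_{H^{-\tau}}=O(N^{-\tau/d})$. This is the notion of Brauchart et al. (2014), with unequal weights allowed.

Fix an integer $k\ge2d$ and a number $\mu>0$. Constants in $\lesssim$ and $\gtrsim$ may depend on the metric and on fixed parameters such as $k$ and $\mu$, but not on $N\ge2$ or the rule.

**Definition 2.1** (mean error, field error). An unnormalized density $h\ge0$ with $\|h\|_{H^k}\le1$ is *well posed* if, for some $x^\star$,

$$f^h(x)\ge f^h(x^\star)+\mu\operatorname{dist}(x,x^\star)^2\quad\text{for all }x.$$

The *mean error* $\delta(Q)$ is the supremum of $\operatorname{dist}(\hat x,x^\star)$ over well-posed $h$ and global minimizers $\hat x$ of $f_Q^h$. Its infimum over rules with at most $N$ nodes is $\delta_N$. The *field error* is

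$$\varepsilon(Q)=\sup\{\|e^h(x)\|:\ x\text{ regular},\ \|h\|_{H^k}\le1\}.$$

The rule must serve a class of densities, since for a single density one node at the mean would do.

**Proposition 2.2** (the minimizer sees the whole field; Appendix A). *There is $\mu_0>0$ such that, for $0<\mu\le\mu_0$ and every rule,*

$$\varepsilon(Q)\lesssim\delta(Q)\le\varepsilon(Q)/\mu,\qquad\|\rho\|_{H^{-k}}\lesssim\varepsilon(Q).$$

No assumption on the cut locus is needed. From now on $\mu\le\mu_0$.

## 3 THE OPTIMAL EXPONENTS

**Theorem 3.1** (surfaces; Appendix D). *Let $\mathcal M$ be a closed orientable surface. For an open dense set of metrics,*

$$N^{-4/5}\lesssim\delta_N\lesssim N^{-4/5}(\log N)^{1/2}.$$

The set of metrics and the exponent do not depend on $k$, so smoother densities do not help.

**Theorem 3.2** (every manifold; Appendices C and D). *Let $\mathcal M$ be closed, of dimension $d\ge2$.*

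*(a) For every metric there is an equal-weight QMC design of order $(d+1)/2$ with $\delta(Q_N)\lesssim N^{-1/2-1/(2d)}(\log N)^{1/2}$.*

*(b) For an open dense set of metrics, every QMC design of any order has $\delta(Q_N)\gtrsim N^{-1/2-1/(2d)}$, with a constant depending on the design. For these metrics, $\delta_N\gtrsim N^{-2k/(2k+d-1)}$.*

*(c) For the round metric on $\mathbb{RP}^d$ and all metrics near it, $\delta_N\gtrsim N^{-1/2-1/(2d)}$.*

A flat torus $\mathbb R^d/\Lambda$ is *in general position* if all Delaunay cells of $\Lambda$ are simplices. This holds for an open dense set of lattices. Put

$$\alpha_d=\frac1{2\left(1-4^{-d}\binom{2d}d\right)}=\frac12+\frac{1+o(1)}{2\sqrt{\pi d}}.$$

**Theorem 3.3** (an arbitrarily small curvature; Appendix D). *Let $g_0$ be a flat metric in general position on $\mathbb T^d$. Every metric near $g_0$ has $\delta_N\lesssim N^{-\alpha_d}(\log N)^{1/2}$. On an open set of metrics whose closure contains $g_0$, also $\delta_N\gtrsim N^{-\alpha_d}$, and the conclusions of Theorem 3.2(b) hold.*

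For $g_0$ itself, $\delta_N\lesssim N^{-1}(\log N)^d$. Indeed $G_x$ is affine on polytopes with finitely many facet directions, and a $C^d$ factor is a superposition of indicators of small boxes. Lattice rules have discrepancy $O(N^{-1}(\log N)^d)$ for the resulting polytopes (Colzani et al., 2011, Thm. 4).

**Why these exponents.** Place the nodes on nested grids with spacings $1/\lambda_1\le\dots\le1/\lambda_d$, shifting each grid independently. Integrating out $c-1$ variables turns a face of codimension $c$ of the cut locus into a jump of the derivative of order $c-1$. This costs $\lambda_c^{-c}$ on each of $\prod_{j>c}\lambda_j$ independent fibres. All codimensions contribute the same error $T^{-1/2}$ when

$$\lambda_c^{2c}\prod_{j>c}\lambda_j=T,\qquad c=1,\dots,d.\tag{2}$$

With $b_c=\prod_{j=c}^d(1-\frac1{2j})$ and $b_{d+1}=1$, the solution is $\lambda_c=T^{b_{c+1}/(2c)}$, which decreases in $c$. The number of nodes is $\prod_c\lambda_c=T^{1-b_1}=T^{1/(2\alpha_d)}$. On a surface this means $N^{2/5}$ curves with $N^{3/5}$ nodes on each.

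## 4 THE DIRECTIONS OF THE CUT LOCUS DECIDE THE RATE

**Directions that cost.** Call $(x_0,y_0)$ a *cut pair of codimension $c$*, for $1\le c\le d$, if two conditions hold. First, it is joined by exactly $c+1$ minimizing geodesics, all nonconjugate, so that nearby $F=\min(F_0,\dots,F_c)$ with smooth *branches* $F_j$. Second, the components $\varphi_j=F_j-F_0$ of $\varphi=(\varphi_1,\dots,\varphi_c)$ have independent differentials in $x$ and independent differentials in $y$. The second condition is automatic for $c\le2$, because three points of a sphere are never collinear.

**Definition 4.1** (twist). For $\theta\in\mathbb R^c\setminus0$, the *twist* is the bilinear form $\partial_x\partial_y(\theta\cdot\varphi)$ on $\ker\partial_x\varphi\times\ker\partial_y\varphi$. If it is nondegenerate, the covector $\partial_y(\theta\cdot\varphi)\in T_{y_0}^*\mathcal M$ is *covered in codimension $c$*.

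In particular, a cut pair of codimension $d$ covers every nonzero covector.

**Proposition 4.2** (lower bounds; Appendix B). *Fix $y_0$, and let $Q$ have at most $N$ nodes.*

*(a) If there is a flag $V_1\subset\dots\subset V_d=T_{y_0}^*\mathcal M$, with $\dim V_c=c$, such that all of $V_c\setminus0$ is covered in codimension $c$, then $\varepsilon(Q)\gtrsim N^{-\alpha_d}$.*

*(b) If every nonzero covector is covered in codimension one, then $\varepsilon(Q)\gtrsim N^{-1/2-1/(2d)}$.*

*(c) If some covector is covered in codimension one, then for $\tau>d/2$ and $1\le\lambda\le N^{1/d}$,*

$$N^2\lambda^{1-d}\varepsilon(Q)^2+\lambda^{2\tau}\|\rho\|_{H^{-\tau}}^2\gtrsim1.\tag{3}$$

By (3), accuracy on smooth integrands forces a large field.

**Directions that are free.** The rules behind (2) need charts that cross the cut locus.

**Definition 4.3** (transverse chart). For a function $g$ in a chart, put $g_c=\int g\,dy_1\cdots dy_{c-1}$. The chart is *transverse at $y_0$* if the following holds for $g=aG_x$, uniformly over $x\in\mathcal M$ and functions $a$ supported in a fixed neighbourhood of $y_0$. For each $c$ and each $(y_{c+1},\dots,y_d)$, the derivative $\partial_c^{\,c}g_c$ is a measure in $y_c$ of mass $\lesssim\|a\|_{C^d}$.

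**Proposition 4.4** (upper bound; Appendix C). *If every point has a transverse chart, there are rules with at most $N$ nodes and $\varepsilon(Q)\lesssim N^{-\alpha_d}(\log N)^{1/2}$.*

A *conjugate cut direction* at $y$ is a unit vector whose geodesic minimizes up to its first conjugate point. On a surface, call a unit vector $v\in T_y\mathcal M$ *free* if

- **(F1)** no two minimizing geodesics from $y$ to the same point make the same angle with $v$;
- **(F2)** neither $v$ nor $-v$ is a conjugate cut direction.

**Proposition 4.5** (two criteria; Appendix C). *A chart is transverse at $y_0$ in each of the following cases.*

*(a) Every $(x,y_0)$ with $x\in\operatorname{Cut}(y_0)$ is a cut pair of some codimension. For any $m+1$ of its branches, the $m$ differences between one of their $y$-differentials and the others are independent on $\operatorname{span}(\partial_1,\dots,\partial_m)$.*

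*(b) $d=2$ and the direction of $\partial_1$ at $y_0$ is free.*

Part (b) allows conjugate points and cut loci of any complexity. Orientability supplies its hypothesis.

**Lemma 4.6** (a free direction). *On an orientable surface, a point $y$ with finitely many conjugate cut directions has a free direction.*

*Proof.* Let $O\subset\mathbb R/2\pi\mathbb Z$ be the set of directions whose cut point forms with $y$ a pair of codimension one. There the cut locus is a smooth curve, transverse to both geodesics. So $O$ is open, and exchanging the geodesics is a smooth involution $\iota$ of $O$. The geodesics reach the curve from opposite sides, and $\operatorname{Exp}_y$ preserves orientation along both. Hence $\iota'<0$.

The pair $(\omega,\iota\omega)$ violates (F1) only for the line at angle $(\omega+\iota\omega)/2$ modulo $\pi$. Each pair is counted twice in $O$. If $O\ne\emptyset$, the lines so excluded therefore have measure at most

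$$\frac14\int_O|1+\iota'|<\frac14\int_O(1+|\iota'|)=\frac{|O|}2\le\pi.$$

Only countably many other lines are excluded. Indeed, finitely many cut points have a conjugate minimizing geodesic, the remaining cut points with three or more minimizing geodesics are isolated, and nonconjugate geodesics to a given point are isolated. The set of all lines has measure $\pi$. ∎

On the round $\mathbb{RP}^2$ we have $\iota'=1$, and no direction is free. This is the difference between $3/4$ and $4/5$.

## 5 DISCUSSION

A polynomial gain over Monte Carlo survives on every closed manifold. The rate $1/N$ is lost for generic metrics. On a generic orientable surface the uniformity that is ideal on the round sphere becomes a handicap: designs stop at $N^{-3/4}$, while nodes crowded on curves reach the exponent $4/5$.

The results have limits. They concern positive rules chosen before the density, and do not restrict algorithms that reconstruct $h$ and integrate the reconstruction. A factor $(\log N)^{1/2}$ separates the bounds. For $d\ge3$ we have not determined the optimal exponent over all rules for a generic metric, nor shown that the open set in Theorem 3.3 is dense near $g_0$. Theorems 3.2(c) and 3.3 show that the answer cannot depend on the dimension alone.

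## A MEANS AND FIELDS: PROOFS

The function $F$ is uniformly semiconcave in each variable, and every minimizing geodesic provides a supergradient (Villani, 2009, Ch. 10). It is jointly semiconcave because $F(x,y)=2\min_z(F(x,z)+F(z,y))$.

**Lemma A.1** (regularity). *The functions $G_x$ are uniformly bounded in $BV(\mathcal M)$, and $\|f^h\|_{C^{1,1}}\lesssim\|h\|_\infty$.*

*Proof.* In a product of charts, $\mathsf H=CI-D^2F$ is a positive semidefinite matrix of measures. For each fixed $x$, semiconcavity bounds the local mass of $D_y^2F(x,\cdot)$. Off the cut locus, $\partial_xF$ is a Lipschitz function of $(y,\partial_yF)$, given by the geodesic flow. This proves the first claim.

It also gives $|D_x\partial_xF|\lesssim|\mathsf H_{xy}|$ as measures. Positivity gives $|\mathsf H_{xy}|\le s|\mathsf H_{xx}|+Cs^{-1}|\mathsf H_{yy}|$ for every $s>0$. Taking $s$ small, we get $|D_x^2F|\lesssim dx\,dy+|\mathsf H_{yy}|$. The $x$-marginal of the right side has bounded density, which proves the second claim. ∎

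**Lemma A.2** (from a net to a point). *Let $h\ge0$, let $x$ be regular, and let $r$ be small. Suppose every point of $B(x,4r)$ is within $r$ of a regular point where $\|e^h\|\le A$. Then $\|e^h(x)\|\lesssim A+r\|h\|_\infty$.*

*Proof.* By Lemma A.1, $\Phi=f_Q^h-f^h$ is semiconcave with constant $C\|h\|_\infty$. In normal coordinates at $x=0$, let $p=\nabla\Phi(0)\neq0$. Choose one of the given points $z$ with $|z+3rp/|p||\le2r$. Then

$$r|p|\le\langle p,-z\rangle\le\langle\nabla\Phi(z),-z\rangle+C\|h\|_\infty|z|^2\lesssim rA+r^2\|h\|_\infty.\qquad∎$$

**Proof of Proposition 2.2.** The function $\Phi=f_Q^h-f^h$ is $\varepsilon(Q)$-Lipschitz, and

$$\mu\operatorname{dist}(\hat x,x^\star)^2\le f^h(\hat x)-f^h(x^\star)\le\Phi(x^\star)-\Phi(\hat x).$$

So $\delta(Q)\le\varepsilon(Q)/\mu$. It remains to bound $\varepsilon(Q)$ and $\|\rho\|_{H^{-k}}$ by $C\delta$ for every $\delta>\delta(Q)$. Both are bounded by constants, so we may take $\delta$ small.

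*Step 1 (densities with a prescribed mean).* Choose $R$ such that $F(\cdot,y)$ is smooth with Hessian at least $\frac12$ on $B(y,2R)$. Let $b_x\sigma$ be the image under $\operatorname{Exp}_x$ of a fixed smooth radial probability density supported in the ball of radius $R/4$. Then $\sigma(b_xG_x)=0$ and $\sigma(b_xG_x\otimes G_x)=\kappa I$ with $\kappa>0$. Also $f^{b_x}(x')-f^{b_x}(x)\ge\frac14\operatorname{dist}(x,x')^2$, by convexity within distance $R$ and by the triangle inequality beyond it. Put

$$\Pi_xg=g-\kappa^{-1}b_x\langle G_x,\sigma(gG_x)\rangle,\qquad h_{x,g}=s_0\big(b_x+s\,\Pi_x(1+g)\big).$$

Here $g$ ranges over a ball of $H^k$ in which $|g|\le\frac12$. Note that $\sigma((\Pi_xg)G_x)=0$. By Lemma A.1, for small fixed $s,s_0,\mu_0$, the density $h_{x,g}$ is strictly positive and well posed with mean $x$. It is Lipschitz in $x$ for the supremum norm.

Fix a regular $x$. For $z\in B(x,4\delta)$, a minimizer $\hat z$ of $f_Q^{h_{z,g}}$ lies within $\delta$ of $z$. It is regular, since the only possible supergradient at a minimum is zero. Thus $e^{h_{z,g}}(\hat z)=-\operatorname{grad}f^{h_{z,g}}(\hat z)=O(\delta)$, and so $e^{h_{x,g}}(\hat z)=O(\delta)$. Lemma A.2 gives $e^{h_{x,g}}(x)=O(\delta)$. Subtracting the case $g=0$ and scaling,

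$$\|\rho((\Pi_xg)G_x)\|\lesssim\delta\|g\|_{H^k}\quad\text{for all }g\in H^k.\tag{4}$$

By continuity, (4) holds at any $x$ whose cut locus misses the support of $g$.

*Step 2 (smooth integrands).* Given $y_0$, choose a nearby $x\ne y_0$ and a small ball $U\ni y_0$ on which $G_x$ is a diffeomorphism. Choose independent vectors $u_1,u_2$ with $\langle G_x,u_j\rangle\ne0$ on $\overline U$. Let $L_j$ be the space of functions $\langle G_x,v\rangle/\langle G_x,u_j\rangle$, $v\in T_x\mathcal M$.

If $\psi$ is supported in $U$ and $\sigma$-orthogonal to $L_j$, apply (4) to $g=\psi/\langle G_x,u_j\rangle$. Since $\Pi_xg=g$, this gives $|\rho\psi|\lesssim\delta\|\psi\|_{H^k}$. The intersection $L_1\cap L_2$ consists of the constants, because the denominators are different linear forms in $G_x$. By finite-dimensional linear algebra, every $\psi$ of mean zero supported in $U$ splits boundedly as $\psi_1+\psi_2$ with $\psi_j\perp L_j$, both supported in $U$.

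Since $\mathcal M$ is connected, every function of mean zero splits boundedly into such local functions of mean zero. As $\rho1=0$, we obtain $\|\rho\|_{H^{-k}}\lesssim\delta$.

*Step 3.* The function $(g-\Pi_xg)G_x$ has $H^k$ norm $\lesssim\|g\|_\infty$. Step 2 and (4) give $\varepsilon(Q)\lesssim\delta$. ∎

## B LOWER BOUNDS: PROOFS

Fourier transforms are taken in a chart at $y_0$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

**Lemma B.1** (the field controls covered frequencies). *Let $\eta$ be covered in codimension $c$ at $y_0$. There are a neighbourhood $U$ of $y_0$ and an open cone $\Gamma\ni\eta$ such that, for each $\chi\in C_c^\infty(U)$,*

$$\int_\Gamma|\widehat{\chi\rho}(\xi)|^2\langle\xi\rangle^{-d-c}\,d\xi\lesssim\varepsilon(Q)^2.$$

*Proof.* Work near the covering pair $(x_0,y_0)$, with $\eta=\partial_y(\theta_0\cdot\varphi)$. Choose vector fields $W_j$ in $x$, with coefficients smooth in $(x,y)$, such that $W_j\varphi_l=\delta_{jl}$. Since $F-F_0=\min(0,\varphi_1,\dots,\varphi_c)$, off the cut locus

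$$\mathbf 1_{\{\varphi>0\}}:=\prod_j\mathbf 1_{\{\varphi_j>0\}}=1-\sum_jW_j(F-F_0).$$

The right side is a smooth function plus a smooth combination of the components of $G_x$. By the definition of $\varepsilon(Q)$ and Proposition 2.2, every smooth cutoff $a(x,y)$ satisfies

$$\Big|\int a\,\mathbf 1_{\{\varphi>0\}}\,d\rho(y)\Big|\lesssim\varepsilon(Q)\quad\text{for almost every }x.$$

For each $y$, as distributions in $x$,

$$a\,\delta_0(\varphi)=a\,W_1\cdots W_c\mathbf 1_{\{\varphi>0\}}=\sum_{|\beta|\le c}\partial_x^\beta\big(a_\beta\mathbf 1_{\{\varphi>0\}}\big)$$

with smooth cutoffs $a_\beta$. The operator $\mathcal R$ with kernel $a\,\delta_0(\varphi)$ therefore has $\|\mathcal R\rho\|_{H^{-c}}\lesssim\varepsilon(Q)$.

This kernel equals $(2\pi)^{-c}\int e^{i\theta\cdot\varphi}a\,d\theta$, so $\mathcal R$ is a Fourier integral operator of order $(c-d)/2$. Its canonical relation is locally a graph wherever

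$$\det\begin{pmatrix}\partial_x\partial_y(\theta\cdot\varphi)&(\partial_x\varphi)^\top\\ \partial_y\varphi&0\end{pmatrix}\ne0,\tag{5}$$

and (5) is the nondegeneracy of the twist. Take $a(x_0,y_0)\ne0$, with small support. Since $\partial_x\varphi$ has rank $c$, output directions near $\partial_x(\theta_0\cdot\varphi)$ come only from directions $\theta$ near $\theta_0$, where the relation is a graph.

A Fourier integral operator of order $m$ associated with a canonical graph maps $H^s$ to $H^{s-m}$, and it has a microlocal inverse of order $-m$ wherever its symbol is nonzero (Hörmander, 1985, §25.3). So every pseudodifferential operator $B$ of order zero microsupported close enough to $(y_0,\eta)$ satisfies

$$\|B\rho\|_{H^{-(d+c)/2}}\lesssim\|\mathcal R\rho\|_{H^{-c}}+\|\rho\|_{H^{-k}}\lesssim\varepsilon(Q).$$

Take for $B$ multiplication by $\chi$ followed by a conic Fourier cutoff. Bounded frequencies are controlled by $\|\rho\|_{H^{-k}}$. ∎

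**Lemma B.2** (flags). *Fix a nonzero cutoff $\chi\ge0$, a flag $(V_c)$, open cones $\Gamma_c\supset V_c\setminus0$, and numbers $\tau_c>d/2$. Put*

$$A_c^2=\int_{\Gamma_c}|\widehat{\chi\rho}|^2\langle\xi\rangle^{-2\tau_c}d\xi.$$

*If $Q$ has at most $N$ nodes, $\lambda_1\ge\dots\ge\lambda_d\ge1$ and $\prod_c\lambda_c\ge N$, then*

$$\sum_cA_c^2\,\lambda_c^{2\tau_c-d+c}\prod_{j>c}\lambda_j\gtrsim1.$$

*Proof.* If $Q\chi<\frac12\sigma\chi$, then $|\widehat{\chi\rho}|\gtrsim1$ on a fixed neighbourhood of zero, so $A_d\gtrsim1$. Assume the contrary. Multiplying all $\lambda_c$ by a constant, we may also assume $\prod_c\lambda_c\ge K_0N$ with $K_0$ large.

Take orthonormal axes adapted to the flag, and let $B=\prod_c[-\lambda_c,\lambda_c]$. The Fejér kernel $\mathcal K$ of a rotated box $SB$ is nonnegative and has $\mathcal K(0)=1$. Its Fourier transform is supported in $SB$ and bounded by $C/\prod_c\lambda_c$. Keeping the diagonal terms,

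$$\frac{(Q\chi)^2}N\le\iint\mathcal K(y-y')\,d(\chi Q)(y)\,d(\chi Q)(y')\lesssim\frac1{\prod_c\lambda_c}\int_{SB}|\widehat{\chi Q}|^2.$$

Since $\widehat{\chi\sigma}\in L^2$, a large $K_0$ gives $\int_{SB}|\widehat{\chi\rho}|^2\ge1$. Average over $S$ in a small fixed neighbourhood of the identity in $SO(d)$. This gives $\int p\,|\widehat{\chi\rho}|^2\ge1$, where $p(\xi)$ is the probability that $\xi\in SB$.

Fix a large $K$. Then $p=0$ for $|\xi|>K\lambda_1$. On the shell $K\lambda_{c+1}<|\xi|\le K\lambda_c$, the function $p$ vanishes outside $\Gamma_c$. Comparison with a uniformly random rotation gives there

$$p(\xi)\lesssim\prod_{j>c}\frac{\lambda_j}{|\xi|}\lesssim\langle\xi\rangle^{-2\tau_c}\lambda_c^{2\tau_c-d+c}\prod_{j>c}\lambda_j.$$

For $|\xi|\le K\lambda_d$, use $p\le1\lesssim\langle\xi\rangle^{-2\tau_d}\lambda_d^{2\tau_d}$. Summing over these regions proves the lemma. ∎

**Proof of Proposition 4.2.** (a) Cover the unit sphere of each $V_c$ by finitely many cones from Lemma B.1, and take a common cutoff $\chi$. Then $A_c\lesssim\varepsilon(Q)$ with $\tau_c=(d+c)/2$. Lemma B.2, with the solution of (2) for $T=N^{2\alpha_d}$, gives $\varepsilon(Q)^2T\gtrsim1$.

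(b) Argue in the same way with all $\tau_c=(d+1)/2$ and all $\lambda_c=N^{1/d}$.

(c) Let the covered covector span $V_1$; its negative is covered too. Take $\tau_1=(d+1)/2$ and $\lambda_1=N\lambda^{1-d}$. For $c\ge2$ take $\tau_c=\tau$ and $\lambda_c=\lambda$, and use $A_c\lesssim\|\rho\|_{H^{-\tau}}$. ∎

## C UPPER BOUNDS: PROOFS

Throughout this appendix, $p=2+\log N$.

**Lemma C.1** (from a random rule to a uniform bound). *Let $Q$ be a random positive measure of bounded mass, whose nodes have absolutely continuous laws. Suppose $A\ge1/N$ and $\|e^h(x)\|_{L^p}\le A\|h\|_{C^d}$ for all $x$ and $h$. Then $\mathbb E\,\varepsilon(Q)^2\lesssim A^2$.*

*Proof.* Let $X(h)=\sup_x\|e^h(x)\|$. A $1/N$-net has $O(N^d)$ points, all almost surely regular, and $N^{d/p}\lesssim1$. Lemma A.2, whose proof needs only bounded mass, gives $\|X(h)\|_{L^p}\lesssim A\|h\|_{C^d}$ for $h\ge0$. Adding a constant extends this to every $h$.

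Fourier series in finitely many charts write $h=\sum_mc_mh_m$. Here $m$ runs over finitely many copies of $\mathbb Z^d$, the $h_m$ are fixed with $\|h_m\|_{C^d}\lesssim\langle m\rangle^d$, and $\sum_m|c_m|^2\langle m\rangle^{2k}\lesssim\|h\|_{H^k}^2$. Hence $\varepsilon(Q)^2\lesssim\sum_m\langle m\rangle^{-2k}X(h_m)^2$. The expectation converges because $2k-2d>d$. ∎

**Proof of Theorem 3.2(a).** Partition $\mathcal M$ into $N$ cells of equal volume and diameter $\lesssim N^{-1/d}$ (Gigante & Leopardi, 2017). Draw one uniform node in each, independently. The cells lie in balls $B_i$ of radius $O(N^{-1/d})$ with bounded overlap. For a component $g$ of $hG_x$, the Poincaré inequality gives

$$\operatorname{Var}g(y_i)\lesssim\|g\|_\infty N^{1-1/d}|Dg|(B_i).$$

By Lemma A.1 and Bernstein's inequality, Lemma C.1 applies with $A\lesssim\sqrt p\,N^{-1/2-1/(2d)}+p/N$.

For $\tau=(d+1)/2$, the embedding $H^\tau\subset C^{1/2}$ and independence give $\mathbb E\|\rho\|_{H^{-\tau}}^2\lesssim N^{-1-1/d}=N^{-2\tau/d}$. By Markov's inequality, some realization satisfies both bounds. ∎

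**Proof of Proposition 4.4.** Take a finite smooth partition of unity subordinate to the neighbourhoods in Definition 4.3, each rescaled into the open unit cube. In one chart, let $g$ be $hG_x$ times the cutoff and the volume density. Let $n_c=\lceil\lambda_c\rceil$, with $\lambda_c$ from (2).

Choose $n_d$ equally spaced values of $y_d$ with a uniform shift. Over each, choose an independently shifted grid of $n_{d-1}$ values of $y_{d-1}$. Continue down to $y_1$. Let $I_c$ be the average of $g_c$ over the resulting tuples $(y_c,\dots,y_d)$, and let $I_{d+1}=\int g$.

Given the grids above level $c$, the difference $I_c-I_{c+1}$ is an average of $\prod_{j>c}n_j$ independent centred errors of the periodic rectangle rule. By transversality and the Euler–Maclaurin formula, each is $O(n_c^{-c}\|h\|_{C^d})$. Hoeffding's inequality and (2) give

$$\|I_1-I_{d+1}\|_{L^p}\lesssim\sqrt p\,T^{-1/2}\|h\|_{C^d}.$$

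Sum over the charts, placing the cutoffs and volume densities in the weights. Choose $T\asymp N^{2\alpha_d}$ so that there are at most $N$ nodes, and apply Lemma C.1.

Finally, the constant $1$ is a finite sum $\sum_j\langle h_jG_{x_j},v_j\rangle$ with fixed smooth $h_j$ and fixed $x_j,v_j$. So the total mass is $1+O(\varepsilon(Q))$, and normalizing it preserves the bound. ∎

In both parts of Proposition 4.5, compactness reduces the claim to $x$ near a given $x_0\in\operatorname{Cut}(y_0)$.

**Proof of Proposition 4.5(a).** The function $aG_x$ is a sum over $j$ of terms $a\operatorname{grad}_xF_j\prod_{l\ne j}\mathbf 1_{\{\phi_l>0\}}$, where $\phi_l=F_l-F_j$. Replace the unit step by a smooth increasing step $\vartheta$. Call

$$E=b\prod_{l\in J}\vartheta'(\phi_l)\prod_{l\notin J}\vartheta(\phi_l)$$

a term of type $J$ with amplitude $b$. If $|J|\le c-1$, the hypothesis gives a smooth vector field $W=\partial_c+\sum_{i<c}v_i\partial_i$ with $W\phi_l=0$ for $l\in J$. Then

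$$\partial_c\int E\,dy_1\cdots dy_{c-1}=\int(WE+E\operatorname{div}W)\,dy_1\cdots dy_{c-1}.$$

The new integrand is a sum of terms of types $J$ and $J\cup\{l\}$. After $c$ derivatives, every type has $|J|\le c$ and every amplitude is $O(\|a\|_{C^c})$. The functions $(\phi_l)_{l\in J}$ can replace $y_1,\dots,y_{|J|}$ as coordinates. So each term is bounded in $L^1(dy_1\cdots dy_c)$ independently of $\vartheta$. Let $\vartheta$ tend to the unit step. ∎

**Proof of Proposition 4.5(b).** Write $y=(z,t)$, with $\partial_z=v$ a free unit vector at $y_0$.

*Step 1 (the distance is an ordered envelope).* Use a smooth frame to label the unit-speed geodesics $\gamma_\omega$ from $x$ by angles. Fix $\ell$ below the injectivity radius, and put $u_\omega(y)=\ell+\operatorname{dist}(\gamma_\omega(\ell),y)$. Then $\operatorname{dist}(x,y)=\min_\omega u_\omega(y)$, and the minimizers label the minimizing geodesics. Let $\Omega$ be the compact set of minimizers for $(x_0,y_0)$.

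An interior point of a minimizing geodesic is not a cut point of its end. So $u$ is smooth in $(x,\omega,y)$ near $\{x_0\}\times\Omega\times\{y_0\}$, and on that set $\partial_\omega\operatorname{grad}_yu_\omega$ is a nonzero normal to $\gamma_\omega$. Put $q=\partial_zu_\omega(y_0)$, evaluated at $x=x_0$. By (F1), $q$ is injective on $\Omega$. Its derivative in $\omega$ is nonzero unless $\gamma_\omega$ arrives tangent to $v$.

By (F2), a tangent geodesic is nonconjugate. It is therefore isolated in $\Omega$ and continues to a smooth branch of the length, which we call $u_q$ with $q=\pm1$. Near the rest of $\Omega$, use $q$ as the parameter. We obtain a family $(u_q)_{q\in K}$. The set $K$ is a finite union of closed intervals together with at most two isolated points, and any isolated point is an extreme element of $K$.

The divided difference

$$D(q,q',y)=\frac{u_q(y)-u_{q'}(y)}{q-q'}$$

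extends smoothly to the diagonal over the intervals, and $\partial_zD=1$ at $(x_0,y_0)$. So $\partial_zD\ge\frac12$ on a rectangle $R$ about $y_0$, for $x$ near $x_0$. In $R$ this gives

$$q\text{ minimizes at }(z,t),\quad q'\text{ minimizes at }(z',t),\quad z<z'\quad\Longrightarrow\quad q\ge q'.\tag{6}$$

Shrink the intervals and the neighbourhood of $x_0$, and take a much smaller rectangle $R'$, with two properties. For $y\in R'$, all minimizers lie in $K$ and none is an endpoint of an interval. For $q$ in an interval, the part of $\gamma_q$ near time $\operatorname{dist}(x_0,y_0)$ crosses each horizontal line meeting $R'$ once, transversally, at a point $(Z(q,t),t)\in R$. We take $a$ supported inside $R'$.

*Step 2 (level curves).* Almost everywhere on each horizontal line, $G_x(y)=P(y,q(y))$, where $q(y)$ is the minimizer and $P$ is smooth. Extend $P$ smoothly in $q$ to the convex hull $[q_0,q_1]$ of $K$. Then

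$$aG_x=aP(\cdot,q_0)+\int_{q_0}^{q_1}a_s\,\mathbf 1_{\{q>s\}}\,ds,\qquad a_s=a\,\partial_sP(\cdot,s).$$

With (6), this proves the case $c=1$ of Definition 4.3. For $c=2$ we must bound, uniformly in $s\in(q_0,q_1)$, the variation of the derivative of $A(t)=\int a_s\mathbf 1_{\{q>s\}}dz$.

Put $w(y)=\min_{q\ge s}\max_{q'\le s}D(q,q',y)$. This function is Lipschitz and increases in $z$ at rate at least $\frac12$. Where $w<0$, all minimizers exceed $s$; where $w>0$, none does. So $\{q>s\}$ is the region left of a uniformly Lipschitz graph $z=b(t)$, which we clamp to the sides of $R'$. Thus

$$A'(t)=\int_{z<b(t)}\partial_ta_s\,dz+a_s(b(t),t)\,b'(t).\tag{7}$$

The first term is Lipschitz.

*Step 3 (the labels on the two sides have bounded variation).* Let $S_t$ consist of the isolated points of $K$ and those $q$ for which $\gamma_q$ minimizes up to $(Z(q,t),t)$. This set is closed. Put

$$q_+(t)=\min(S_t\cap[s,q_1]),\qquad q_-(t)=\max(S_t\cap[q_0,s]),$$

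with the values $q_1$ and $q_0$ when these sets are empty. A geodesic that has stopped minimizing never minimizes again. So the part of $S_t$ in each interval of $K$ is monotone in $t$. Hence $q_+$ is a minimum, and $q_-$ a maximum, of boundedly many bounded monotone functions. Both have uniformly bounded variation.

Suppose $(b(t),t)$ is interior to $R'$. We claim that $q_+$ and $q_-$ minimize there. Limits of minimizers from the left and from the right give minimizers $q^L\ge s\ge q^R$ at this point, both in $S_t$. So $q^R\le q_+\le q^L$. If both inequalities are strict, $q_+$ is not an isolated point of $K$, and it minimizes at $(Z(q_+,t),t)$. Then (6) forces $Z(q_+,t)=b(t)$. The same argument applies to $q_-$.

*Step 4 (the slope).* For almost every such $t$,

$$b'(t)=-\frac{\partial_tD}{\partial_zD}\big(q_+(t),q_-(t),(b(t),t)\big).$$

If $q_+>q_-$, this holds because $u_{q_+}$ and $u_{q_-}$ both touch $\operatorname{dist}(x,\cdot)$ from above along the graph, so their derivatives along it agree. If $q_+=q_-=s$, it follows by differentiating $D(s,s,(b(t),t))=0$ almost everywhere on that set of times.

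The last term of (7) is therefore a Lipschitz function of $(q_+,q_-,b,t)$, with constant $\lesssim\|a\|_{C^2}$. By Step 3 its variation is $\lesssim\|a\|_{C^2}$. ∎

## D GEOMETRY: PROOFS OF THE THEOREMS

By Proposition 2.2 it suffices to bound field errors.

**Persistence.** Cut pairs of codimension $c$ persist under small changes of the metric, with $y_0$ fixed. Indeed, nonconjugate geodesics continue smoothly, compactness excludes new minimizing geodesics, and $\partial_x\varphi$ is onto. Moreover, the map $(x,\theta)\mapsto(\partial_y(\theta\cdot\varphi),\varphi)$ has Jacobian (5). So being covered in codimension $c$ is an open condition on the metric and the covector jointly. By compactness of unit spheres, each hypothesis of Proposition 4.2 is open in the metric.

**Changing one branch.** Let $\gamma_j\colon[0,1]\to\mathcal M$ be a geodesic of a cut pair. Let $\psi$ be supported near its midpoint and vanish along it together with $d\psi$. For the metric $(1+s\psi)g$, the first-order jet of $F_j$ at the pair is unchanged, and so are the other branches.

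For nearby endpoints, varying the action gives $\partial_sF_j=F_j\int_0^1\psi$ at $s=0$, where the integral is along the connecting geodesic. Differentiating in both endpoints,

$$\partial_s\big|_{s=0}\,\partial_x\partial_yF_j(v,w)=F_j\int_0^1\operatorname{Hess}\psi(J_v,J_w).\tag{8}$$

Here $J_v$ and $J_w$ are the Jacobi fields with end values $(v,0)$ and $(0,w)$.

**Lemma D.1** (perturbations). *Each of the following can be achieved by an arbitrarily small change of the metric.*

*(a) Finitely many given minimizing geodesics from $x$ to $y$ become the only ones, and become nonconjugate.*

*(b) A given cut pair of codimension one acquires nondegenerate twist.*

*Proof.* (a) Use $(1+s\psi)g$ with $s>0$. Take $\psi\ge0$ vanishing exactly on the given geodesics, with positive definite normal Hessian at their midpoints. They keep their length, and every other path is longer. Their index forms were nonnegative. A nonzero null vector was a normal Jacobi field vanishing at the ends, hence not at the midpoint. The added Hessian term makes the forms positive.

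(b) Suppose $v\ne0$ and $w\ne0$ lie in the left and right kernels of the twist. Neither is tangent to $\gamma_1$, since the cut hypersurfaces are transverse to $\gamma_1$. So the normal parts of $J_v$ and $J_w$ are nonzero at the midpoint, and we can choose $\psi$ with (8) nonzero. For small $s\ne0$, the Schur complement of a maximal invertible block of the twist has a nonzero entry of order $s$. The rank therefore rises. Repeat at most $d-1$ times. ∎

**Proof of Theorem 3.2(b).** A farthest point from $y$ is joined to $y$ by at least two minimizing geodesics. By Lemma D.1 and persistence, the hypothesis of Proposition 4.2(c) holds for an open dense set of metrics.

For a design, take $\lambda=c_0N^{1/d}$ in (3), with $c_0$ so small that the second term is absorbed. For an arbitrary rule, take $\tau=k$ and $\lambda=N^{2/(2k+d-1)}$, and use $\|\rho\|_{H^{-k}}\lesssim\varepsilon(Q)$. This second bound also handles the bounded range of $N$ in which $c_0N^{1/d}<1$. ∎

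**Proof of Theorem 3.2(c).** Represent points by unit vectors. The cut pairs are those with $\langle x,y\rangle=0$, and $\varphi=\pi\arcsin\langle x,y\rangle$. There $\partial_y\varphi=\pi x$, and the twist is a nonzero multiple of the inner product on $\{x,y\}^\perp$. Every nonzero covector is covered in codimension one, so Proposition 4.2(b) and persistence apply. ∎

**Proof of Theorem 3.3.** For $g_0$ the branches are $\frac12|x-y-p_j|^2$, where the $p_j$ are the vertices of a Delaunay simplex. Up to translation there are finitely many such simplices. So generic linear coordinates satisfy Proposition 4.5(a) at every point. By compactness they also do so for nearby metrics. Proposition 4.4 gives the upper bound.

For the lower bound, fix $y_0=0$ and a Delaunay simplex $p_0,\dots,p_d$. Put

$$V_c=\operatorname{span}(p_1-p_0,\dots,p_c-p_0).$$

The dual Voronoi vertex covers $V_d\setminus0$. For $1\le j\le c<d$, choose points $x_{c,j}$, distinct on the torus, in the relative interior of the Voronoi face dual to $p_0,\dots,p_c$. Let $\gamma_{c,j}$ be the segment from $p_j$ to $x_{c,j}$.

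Minimizing geodesics from $y_0$ to cut points have disjoint interiors. We may therefore change all the $\gamma_{c,j}$ independently. Near the midpoint of each, take $\psi$ to be a bump times the squared distance to the segment.

For small $s$, the pair $(x_{c,j},y_0)$ still has codimension $c$, with the same differentials. The mixed Hessians of its branches other than the $j$th remain $-I$. By (8), that of the $j$th is $-I+s\kappa P+O(s^2)$, where $\kappa>0$ and $P$ projects onto the normal space of $\gamma_{c,j}$. The twist is therefore $\theta_j(s\kappa P+O(s^2))$ on $V_c^\perp$.

The form $P$ is definite on $V_c^\perp$, because

$$\langle x_{c,j}-p_j,\,p_j-p_0\rangle=-\tfrac12|p_j-p_0|^2\ne0.$$

So for small $s\ne0$, the covector $\sum_l\theta_l(p_l-p_0)\in V_c$ is covered by $x_{c,j}$ whenever $\theta_j\ne0$. The hypothesis of Proposition 4.2(a) holds for these metrics and, by persistence, near them. It includes the hypothesis of Proposition 4.2(c), which gives the conclusions of Theorem 3.2(b). ∎

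For surfaces we need two more facts. Call $y$ a *pole* if its cut locus is a single point.

**Lemma D.2** (removing poles). *On a closed surface, real-analytic metrics without poles are dense. For these metrics every point has finitely many conjugate cut directions.*

*Proof.* Let $r_y(\omega)$ be the first conjugate distance in direction $\omega$. It is constant if $y$ is a pole. Being a pole is a closed condition on the metric and the point.

At a pole $y_0$ of $g$, choose four directions $\omega_0,\dots,\omega_3$. Use conformal factors as above, with parameters $s\in\mathbb R^3$, so that $s_j$ changes the curvature with one sign along the $j$th geodesic only. By Sturm comparison, the map

$$(y,s)\mapsto\big(r_y(\omega_j)-r_y(\omega_0)\big)_{j=1}^3$$

has invertible derivative in $s$. This remains true for $y$ in a closed disc about $y_0$, for small $s$, and for all base metrics near $g$. Its zero set has dimension two, so it projects to a null set of parameters.

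Thus metrics with no pole in the disc are open and dense near $g$. Finitely many such discs contain all poles of all metrics near $g$. So metrics without poles are open and dense, and the first claim follows from the density of analytic metrics.

A conjugate cut direction $\omega_0$ is a critical point of $r_y$. This is Jacobi's envelope argument. Otherwise, a neighbouring geodesic followed by the curve of conjugate points reaches the same endpoint with the same length and final velocity. That path would be minimizing, hence equal to $\gamma_{\omega_0}$, which is impossible.

The set of conjugate cut directions is compact, and $r_y$ is analytic where finite. If the set is infinite, $r_y$ is constant. Then all geodesics from $y$ meet at their common conjugate distance, and they minimize up to it. So $y$ is a pole. ∎

The next fact has an analogue for convex surfaces, due to Zamfirescu (1995).

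**Lemma D.3** (three geodesics). *On a closed orientable analytic surface without poles, some pair of points is joined by at least three minimizing geodesics.*

*Proof.* By Myers (1935; 1936), $\operatorname{Cut}(y)$ is a finite connected graph, and the degree of each of its points is the number of minimizing geodesics from $y$. Suppose all degrees are at most two, for every $y$. The Euler characteristic of $\mathcal M$ is even and exceeds that of $\operatorname{Cut}(y)$ by one. So every cut locus is an arc, and $\mathcal M$ is a sphere.

Exchanging the geodesics to each point of the arc is an orientation-reversing involution of the circle of directions at $y$, with two fixed points. These move continuously with $y$. Indeed, each is enclosed between two arbitrarily close directions of a cut pair of codimension one. That pair persists when $y$ moves, and it must still enclose a fixed point.

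The chord joining the fixed points now defines a continuous line field on the sphere, which is impossible. ∎

**Proof of Theorem 3.1.** *Upper bound.* The triples $(g,y,v)$ with $v$ not free form a closed set. Failures of (F2) pass to the limit. For failures of (F1), either the two geodesics stay distinct and (F1) fails in the limit, or they merge into a conjugate cut direction parallel to $v$ and (F2) fails.

By compactness, the metrics with a free direction at every point form an open set. It is dense by Lemmas D.2 and 4.6. On this set, Propositions 4.5(b) and 4.4 give the upper bound, with $\alpha_2=4/5$.

*Lower bound.* By Lemmas D.2, D.3 and D.1(a), a dense set of metrics has a cut pair $(x_0,y_0)$ of codimension two. An edge of the cut locus leaving $x_0$ contains a pair $(x_1,y_0)$ of codimension one. Lemma D.1(b) makes its twist nondegenerate, while the first pair persists.

Let the covector covered by $(x_1,y_0)$ span $V_1$. The pair of codimension two covers $V_2\setminus0$. So the hypothesis of Proposition 4.2(a) holds on a dense set of metrics, which is open by persistence. On this set $\delta_N\gtrsim N^{-4/5}$.

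Both bounds hold on the intersection of the two open dense sets. ∎
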